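# Recovering from Truncated Data: How Many Examples Does an Unknown Truncation Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

In truncated linear regression, an example reaches the training set only if its label lies in a survival set. We consider the case where this set is an unknown union of $k$ intervals. The best previous algorithm estimates a $d$-dimensional regressor to accuracy $\varepsilon$ from $\mathrm{poly}(dk/\varepsilon)$ examples, assuming standard Gaussian noise and sub-Gaussian features.

We show that, for fixed regularity parameters, the sample complexity is
$$\Theta\left(\frac{d}{\varepsilon^2}+\frac{\sqrt k}{\varepsilon^{3/2}}\right).$$
Our algorithm runs in nearly linear time and needs only two moments of the features. It allows any known smooth, strongly log-concave noise density, or Gaussian noise of unknown variance. If the features have bounded marginal densities, the same rate holds when the noise density is unknown. Following Blum and Stangl's approach to biased data, we impose a constraint that the true model still satisfies after the data has been filtered. The survival set is never learned.

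## 1 Introduction

Whether an individual appears in a data set often depends on the outcome we want to predict. An income study may enroll only households below a cutoff [10], and a sky survey records only objects in certain ranges of brightness. Least squares is generally inconsistent on such *truncated* data.

When the set $S$ of surviving labels is known, there are efficient algorithms that correct for truncation [7, 8]. Often the analyst does not know $S$. Recent work handles this case by first learning an approximation to $S$ and then maximizing a likelihood [13, 14]. For a union of $k$ intervals this takes polynomially many examples, but the number actually required has not been determined. These algorithms also assume Gaussian noise.

We start from an idea in fair classification. Blum and Stangl [4] study training data in which members of one group are discarded with a probability that depends on their label. Such filtering does not change the distribution of the features *given the label*. Hence the Equal Opportunity constraint, which compares label-conditional rates, holds for their optimal classifier however severe the filtering is. They use it to recover that classifier without estimating the bias.

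Truncation is the same kind of bias, with a continuum of labels and survival probabilities in $\{0,1\}$. We build constraints from the label-conditional distributions and one further ingredient, the height of the true label density on $S$. That height is a smooth function of one variable, and it can be measured even when most intervals of $S$ contain no example.

### 1.1 Summary of Results

Our main result is that $\Theta(d/\varepsilon^2+\sqrt k/\varepsilon^{3/2})$ examples are necessary and sufficient, with no logarithmic gap. The first term is the cost of regression without truncation. So an unknown truncation costs only a constant factor as long as $k\le d^2/\varepsilon$.

We prove this in three noise models: a known density, a Gaussian of unknown variance, and an unknown density. Each density is smooth and strongly log-concave. To our knowledge, the third case gives the first polynomial-time algorithm when the survival set, the feature distribution and the noise density are all unknown.

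The bounds are tight in $d$, $k$ and $\varepsilon$. The upper bound is polynomial in the remaining parameters, such as the inverse survival probability and the norm of the regressor. That polynomial has large degree, and we have not optimized it.

### 1.2 Related Work

The closest work is by Kouridakis, Mehrotra, Kalavasis and Caramanis [13]. They obtain $\mathrm{poly}(dk/\varepsilon)$ examples and time for sub-Gaussian features and $N(0,1)$ noise. Earlier algorithms needed Gaussian features and took time exponential in $d$ [12] or $d^{\mathrm{poly}(k/\varepsilon)}$ [14]. The papers [12, 14, 16, 19] treat multivariate survival sets, which we do not.

The invariance used in [4] also underlies case-control studies [18] and the pairwise likelihood of Liang and Qin [15]. For Gaussian noise, the latter estimates the slopes divided by the noise variance under any label-dependent selection. It does not determine the intercept or the variance.

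Our first constraint resembles conditional noise-contrastive estimation [5]. Our second adapts the comparable pairs of Bhattacharya, Chernoff and Yang [2] and Honoré and Powell [11], who allow unknown noise but need a known truncation point. Counting collisions is standard in distribution testing [1, 9] and in estimating quadratic functionals [3]. Our contribution is to use collisions to evaluate these constraints without knowing $S$, at a cost that adds to the dimension term rather than multiplying it.

For arbitrary unknown $S$, estimation is impossible, as shown with random sets in [6]. Our lower bound is a quantitative version of that construction, analyzed by the second-moment method familiar from uniformity testing [17].

## 2 Model

We now describe how labels are generated, how they are truncated, and which constraints we impose. All regularity parameters are bounded by one integer $B\ge10$. The learner knows $B$ and $k$.

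### 2.1 True Label Generation

A feature vector $x\in\mathbb R^d$ is drawn from an unknown distribution $D$. Its label is $y=w^*\cdot x+\xi$, where $\xi$ is independent of $x$ and has density $f=e^{-V}$. We assume:

1. $\|w^*\|\le B$, and $\mathbb E_D(v\cdot x)^2\le B$ for every unit vector $v$.
2. $V$ is twice continuously differentiable, $1/B\le V''\le B$, and its minimizer lies in $[-B,B]$.

### 2.2 Truncated Training Data

An example is kept if $y\in S$, where $S$ is an unknown union of at most $k$ intervals and $\alpha:=\Pr(y\in S)\ge1/B$. The learner sees independent draws from
$$P(dx,dy)=\alpha^{-1}\,\mathbf 1_S(y)\,f(y-w^*\cdot x)\,D(dx)\,dy.$$
Put $g(y)=\alpha^{-1}\mathbb E_D f(y-w^*\cdot x)$. The observed labels have density $p=\mathbf 1_S\,g$. By Bayes' rule, for $y\in S$,
$$P(dx\mid y)=\frac{f(y-w^*\cdot x)\,D(dx)}{\alpha\, g(y)}.\tag{1}$$
This is also the conditional law before truncation, which is the invariance of [4]. It follows that
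$$g(y)\,P(dx,dy)=\alpha^{-1}\,p(y)\,f(y-w^*\cdot x)\,D(dx)\,dy.\tag{2}$$
In words, weighting by $g$ replaces the unknown filter $\mathbf 1_S$ by the filter $p$, from which we can sample.

### 2.3 Noise Models

In the **Known Noise** model the learner is given $V$. In the **Gaussian Noise** model $\xi\sim N(0,\sigma^2)$, with $\sigma^2\in[1/B,B]$ unknown. In both we assume
$$P(|v\cdot x|\ge1/B)\ge1/B\quad\text{for every unit vector }v.\tag{3}$$
This allows discrete features, and a constant feature for the intercept. By the Paley–Zygmund inequality, the assumptions of [13] imply ours, with $B$ polynomial in their parameters and in $\|\mathbb E_Dx\|$.

In the **Unknown Noise** model, $f$ is any density allowed by Section 2.1, and it absorbs the intercept. In place of (3) we assume
$$D(|v\cdot x-t|\le\rho)\le B\rho\quad\text{for all unit }v,\ t\in\mathbb R,\ \rho>0.\tag{4}$$
To see why (3) is too weak here, suppose $x$ takes two values whose predictions differ by more than the diameter of $S$. The two values then reveal disjoint pieces of $f$, and the offset between the pieces is not determined.

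**Definition 2.1.** A learner achieves **$\varepsilon$-Recovery** in a noise model if, on every instance of that model, it outputs $\hat w$ with $\|\hat w-w^*\|\le\varepsilon$ with probability at least $2/3$.

### 2.4 Balance Constraints

Set $M=B^2$, $T=B^4$, $Y=[-T,T)$ and $\ell(a)=1/(1+e^a)$. Each constraint has the form $G(u)=0$, for a parameter $u$ in a convex set $K$.

For Known Noise, let $u=\theta$, $u^*=w^*$ and $K=\{\|\theta\|\le B\}$. Given $x$ and two labels $y,y'$, define
$$Z=x,\qquad a_u=V(y'-\theta\cdot x)-V(y-\theta\cdot x).$$
For Gaussian Noise, let $u=(\theta,\tau)$, $u^*=(w^*/\sigma^2,1/\sigma^2)$ and $K=\{\|\theta\|\le B^2,\ 1/B\le\tau\le B\}$. Define
$$Z=\big(x,-(y+y')/2\big),\qquad a_u=(y-y')\,u\cdot Z.$$
In both cases $e^{a_{u^*}}=f(y-w^*\cdot x)/f(y'-w^*\cdot x)$. We can read $\ell(a_u)$ as the probability that model $u$ mistakes label $y$ for label $y'$.

**Definition 2.2.** Let $(x,y)\sim P$ and $y'\sim p$ be independent, and put
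$$\psi_u=-\mathbf 1\{y,y'\in Y\}\,\mathrm{sgn}(y-y')\,\ell(a_u)\,Z,\qquad G(u)=\mathbb E[g(y)\psi_u].$$
The parameter $u$ satisfies **Label Balance** if $G(u)=0$.

Next fix a resolution $\zeta$, with $1/\zeta$ a positive integer, and cut $Y$ into *cells* $I_j$ of length $\zeta$. Let $s_j$ be the length of $S\cap I_j$, and put
$$\pi_j=P(y\in I_j),\qquad p_j=\pi_j/\zeta,\qquad g_j=\pi_j/s_j.$$
Thus $g_j$ is the average of $g$ over $S\cap I_j$. We set $g_j=0$ if $s_j=0$. Let $\bar p$ and $\bar g$ be the corresponding step functions, equal to zero outside $Y$. The analogue of (2) at this resolution is the finite measure
$$Q(dx,dy)=\alpha^{-1}\,\bar p(y)\,f(y-w^*\cdot x)\,D(dx)\,dy.$$

For Unknown Noise, let $u=w$, $u^*=w^*$ and $K=\{\|w\|\le B\}$. Two examples have residuals $r=y-w\cdot x$ and $r'=y'-w\cdot x'$. Exchanging the residuals would give them the labels $\tilde y=w\cdot x+r'$ and $\tilde y'=w\cdot x'+r$.

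**Definition 2.3.** Put
$$d\mu=\bar p(\tilde y)\,\bar p(\tilde y')\,Q(dx,dy)\,Q(dx',dy'),\qquad G(w)=-\int(x-x')\,\mathrm{sgn}(r-r')\,d\mu.$$
The parameter $w$ satisfies **Residual Balance** if $G(w)=0$.

## 3 Recovery Behavior Across Noise Models

A constraint is useful only if the truth satisfies it, wrong parameters violate it, and the violation can be measured. We explain informally why these hold. The proofs are in Section 4.

### 3.1 Known and Gaussian Noise

Take two observed labels. Both lie in $S$, so truncation favors neither. By (1), the true model's rate of mistaking $y$ for $y'$, weighted by $g(y)$, equals its rate of mistaking $y'$ for $y$, weighted by $g(y')$. A model whose predictions are too high mistakes low labels for high ones too often. The resulting imbalance gives a direction in which to correct it.

### 3.2 Unknown Noise

Before truncation, the true residuals of two examples are exchangeable. Truncation breaks this symmetry, because the exchanged labels need not survive. Under $\mu$, the two actual labels and the two exchanged labels all pass through the same filter $\bar p$, which restores the symmetry. At a wrong $w$, log-concavity determines the sign of the imbalance, so the learner need not know $f$.

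### 3.3 Measuring the Weights

Cut $Y$ into pieces of length $\varepsilon/k$. The pieces containing an endpoint of $S$ have total length at most $2\varepsilon$. Every other occupied piece lies inside $S$, so the rate at which further labels land in it reveals $g$.

A sample of size $n$ has about $n^2\varepsilon/k$ such collisions. We need about $1/\varepsilon^2$ of them, which gives $n\approx\sqrt k/\varepsilon^{3/2}$. We pool the collisions within cells of length $\varepsilon$ before using any features. This keeps $d$ from multiplying $\sqrt k$.

## 4 Main Results

**Theorem 4.1.** There is an absolute constant $C$ such that, in each of the three noise models and for every $\varepsilon\in(0,1)$, $\varepsilon$-Recovery is achievable from
$$n\le B^C\left(\frac d{\varepsilon^2}+\frac{\sqrt k}{\varepsilon^{3/2}}\right)$$
examples in time $O(n(d+\log n))$. For Gaussian Noise, the learner also estimates $\sigma^2$ to within $\varepsilon$.

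Time is counted in real arithmetic operations, random draws, and evaluations of $V$ and elementary functions.

**Theorem 4.2.** There is an absolute constant $c>0$ such that, in each of the three noise models, for all $d,k\ge1$, $B\ge10$ and $\varepsilon\le1/1200$, $\varepsilon$-Recovery requires at least $c\,(d/\varepsilon^2+\sqrt k/\varepsilon^{3/2})$ examples.

The hard instances for Known Noise also satisfy the assumptions of [13]. Table 1 summarizes the comparison.

| Result | Noise | Features | Examples |
|---|---|---|---|
| [13] | $N(0,1)$ | sub-Gaussian, nondegenerate | $\mathrm{poly}(dk/\varepsilon)$ |
| Label Balance | known, or Gaussian with unknown variance | two moments and (3) | $\Theta(d/\varepsilon^2+\sqrt k/\varepsilon^{3/2})$ |
| Residual Balance | unknown | two moments and (4) | $\Theta(d/\varepsilon^2+\sqrt k/\varepsilon^{3/2})$ |

*Table 1: Recovery under truncation to $k$ unknown intervals, for fixed regularity parameters.*

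### 4.1 Proof of Main Theorem

We write $A\lesssim A'$, or $A'\gtrsim A$, if $A\le B^CA'$ for an absolute constant $C$. Throughout, $\Delta=u-u^*$.

We first record some bounds. Let $t_0$ be the mode of $f$. Then
$$e^{-B(t-t_0)^2/2}\le f(t)/f(t_0)\le e^{-(t-t_0)^2/(2B)}.$$
Integrating the left inequality gives $f\le\sqrt B/2$. The right inequality and $|V'(t)|\le B|t-t_0|$ then give $|f'|\le B^2$. Integration by parts gives $1=\mathbb E[(\xi-t_0)V'(\xi)]\ge\mathbb E(\xi-t_0)^2/B$. Hence $\mathbb Ey^2\le3B^3$ before truncation.

Truncation increases the expectation of a nonnegative quantity by a factor of at most $B$. Therefore, for unit $v$,
$$\alpha^{-1}f\le M,\quad p\le g\le M,\quad |g'|\le B^3,\quad \mathbb E_P(v\cdot x)^2\le B^2,\quad P(y\notin Y)\le3B^{-4}.\tag{5}$$

We begin by checking that the constraints hold at the truth.

**Lemma 4.3.** In each noise model, $G(u^*)=0$.

*Proof.* For Label Balance, fix $y,y'\in S$. Write $f_y=f(y-w^*\cdot x)$, so that $\ell(a_{u^*})=f_{y'}/(f_y+f_{y'})$. By (1),
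$$g(y)\,\mathbb E[\ell(a_{u^*})Z\mid y,y']=\alpha^{-1}\,\mathbb E_D\left[\frac{f_yf_{y'}}{f_y+f_{y'}}\,Z\right].$$
This is symmetric in $y$ and $y'$. The two labels are i.i.d. and $\mathrm{sgn}(y-y')$ is antisymmetric, so $G(u^*)=0$.

For Residual Balance, take any $w$, and put $\delta=\Delta\cdot x$ and $\delta'=\Delta\cdot x'$. With respect to $D(dx)D(dx')\,dr\,dr'$, the density of $\mu$ is $\Pi F$, where
$$\Pi=\alpha^{-2}\,\bar p(y)\bar p(y')\bar p(\tilde y)\bar p(\tilde y'),\qquad F=f(r+\delta)f(r'+\delta').$$
Exchanging $r$ and $r'$ preserves $\Pi$ and turns $F$ into $\tilde F=f(r'+\delta)f(r+\delta')$. Hence
$$G(w)=\frac12\int(x-x')\,\mathrm{sgn}(r-r')\,\Pi\,(\tilde F-F)\,D(dx)D(dx')\,dr\,dr'.\tag{6}$$
At $w=w^*$ we have $\tilde F=F$. ∎

The next two lemmas show that every other parameter violates the constraint, in a direction that points away from the truth.

**Lemma 4.4.** For Label Balance and every $u\in K$, we have $\langle G(u),\Delta\rangle\gtrsim\|\Delta\|^2$ and $\|G(u)\|\lesssim\|\Delta\|$.

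*Proof.* We have $a_u-a_{u^*}=\kappa\,(y-y')\,\Delta\cdot Z$ for some $\kappa\in[1/B,B]$. For Gaussian Noise $\kappa=1$, and for Known Noise $\kappa$ is an average of values of $V''$.

Also $\ell(a_{u^*})-\ell(a_u)=\kappa'(a_u-a_{u^*})$ with $\kappa'\in(0,1/4]$, and $\kappa'\ge1/6$ when $|a_u|,|a_{u^*}|\le1$. By Lemma 4.3, $G(u)=H\Delta$, where
$$H=\mathbb E\big[\mathbf 1\{y,y'\in Y\}\,g(y)\,\kappa\kappa'\,|y-y'|\,ZZ^\top\big].$$
By (5), $\|H\|_{\rm op}\lesssim1$. It remains to show that $v^\top Hv\gtrsim1$ for each unit vector $v$.

Put $h=B^{-9}$ and $\gamma=B^{-7}$. Let $X=x$ for Known Noise and $X=(x,-y)$ for Gaussian Noise. We claim that
$$P(|v\cdot X|\ge h)\ge1/(2B).$$
For Known Noise this follows from (3). For Gaussian Noise, write $v=(v_1,v_2)$ with $v_2\in\mathbb R$.

- If $|v_2|\le B^{-5}/4$, then $\|v_1\|\ge1/2$, and $|v_2y|\le1/(4B)$ on $Y$. By (3) and (5), $|v\cdot X|\ge1/(4B)$ with probability at least $1/B-3B^{-4}$.
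- Otherwise, for each $x$, the labels with $|v\cdot X|<h$ form an interval of length at most $8B^5h$. This event has probability at most $8MB^5h\le1/2$.

This proves the claim. Now cut $Y$ into bins of length $h$. Call $(x,y)$ *good* if

1. $|v\cdot X|\ge h$;
2. $y\in Y$ and $|\theta\cdot x|,|\theta^*\cdot x|\le B^6$;
3. $g(y)\ge\gamma$, and the bin of $y$ has probability at least $\gamma h$ under $P$.

Condition 2 fails with probability at most $3B^{-4}+2B^{-6}$. The probability that $y\in Y$ and condition 3 fails is at most $4T\gamma=4B^{-3}$. So an example is good with probability at least $1/(4B)$.

Fix a good example. Since $p\le M$, with probability at least $\gamma h/2$ the label $y'$ lies in the bin of $y$ and satisfies $|y-y'|\ge\gamma h/(4M)$. In that case $|v\cdot Z|\ge h/2$, and
$$|a_u|,\ |a_{u^*}|\le hB(B^6+T+B)\le1.$$
Thus the nonnegative integrand of $v^\top Hv$ is $\gtrsim1$ on an event of probability $\gtrsim1$. ∎

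**Lemma 4.5.** The same two bounds hold for Residual Balance, uniformly in $\zeta$.

*Proof.* We have $|\tilde F-F|\lesssim|\delta-\delta'|$ and $\Pi\lesssim1$. For fixed $x,x'$, the support of $\Pi$ has area at most $4T^2$. So (6) gives, for every unit $v$,
$$|v\cdot G(w)|\lesssim\mathbb E_{D\otimes D}\big[|v\cdot(x-x')|\,|\Delta\cdot(x-x')|\big]\lesssim\|\Delta\|.$$

For the other bound, note that
$$\log(\tilde F/F)=\int_{r'}^{r}\!\int_{\delta'}^{\delta}V''(s+t)\,dt\,ds=\kappa\,(r-r')(\delta-\delta'),\qquad\kappa\in[1/B,B].$$
The number $e^a-1$ has the sign of $a$, and $|e^a-1|\ge\frac12\min(1,|a|)$. Therefore (6) gives
$$\langle G(w),\Delta\rangle\ge\frac14\int|\delta-\delta'|\,\min\left(1,\frac{|r-r'|\,|\delta-\delta'|}B\right)d\mu.\tag{7}$$

We next show that the total mass $|\mu|$ is $\gtrsim1$. By Cauchy–Schwarz, the mass of $Q$ is
$$\int\bar p\,g\ \ge\ \int\bar p\,p\ =\ \sum_j\frac{\pi_j^2}\zeta\ \ge\ \frac{P(y\in Y)^2}{2T}\ \ge\ \frac1{4T}.$$
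Since $Q\le M^2\,D(dx)\,dy$ on $\mathbb R^d\times Y$, Markov's inequality gives
$$Q(|w\cdot x|>B^9)\le2TM^2B^3/B^{18}\le1/(8T).$$
Hence $Q(|r|\le2B^9)\ge1/(8T)$.

Let $q_x(r)=\alpha^{-1}\bar p(w\cdot x+r)f(r+\Delta\cdot x)$. Then $\bar q=\mathbb E_Dq_x$ is the density of $r$ under $Q$. The last bound and Cauchy–Schwarz give $\|\bar q\|_{L^2}\gtrsim1$.

Now $\bar p(\tilde y)\ge q_x(r')/M$ and $\bar p(\tilde y')\ge q_{x'}(r)/M$. By Jensen's inequality,
$$|\mu|\ge M^{-2}\,\mathbb E_{D\otimes D}\big[\langle q_x,q_{x'}\rangle_{L^2}^2\big]\ge M^{-2}\|\bar q\|_{L^2}^4\gtrsim1.$$

Finally, suppose $\Delta\ne0$. The measure $\mu$ is at most $M^6D(dx)D(dx')\,dy\,dy'$ and is supported on $y,y'\in Y$. So the event $|r-r'|\le\rho$ has mass $\lesssim\rho$. By (4), so does the event $|\delta-\delta'|\le\rho\|\Delta\|$.

Choose $\rho\le1/2$, with $\rho\gtrsim1$, so that each of these events has mass at most $|\mu|/4$. Since $\|\Delta\|\le2B$, inequality (7) gives
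$$\langle G(w),\Delta\rangle\ge\frac{|\mu|\,\rho^3}{8B}\|\Delta\|^2.\qquad∎$$

The last ingredient, proved in Section 4.2, is that violations can be measured. Put $n(\zeta)=d/\zeta^2+\sqrt k/\zeta^{3/2}$.

**Lemma 4.6.** In each noise model, given $u\in K$ and a resolution $\zeta$, one can compute a vector $\hat G$ with $\mathbb E\|\hat G-G(u)\|\lesssim\zeta$. The expected number of examples used is $O(n(\zeta))$.

*Proof of Theorem 4.1.* By Lemmas 4.4–4.6, there is a fixed power $\Lambda$ of $B$ such that, for all $u\in K$ and all $\zeta$,
$$\langle G(u),\Delta\rangle\ge\Lambda^{-1}\|\Delta\|^2,\qquad\|G(u)\|\le\Lambda\|\Delta\|,\qquad\mathbb E\|\hat G-G(u)\|\le\Lambda\zeta.$$
The first two bounds give $\|\Delta-\Lambda^{-3}G(u)\|^2\le(1-\Lambda^{-4})\|\Delta\|^2$.

Let $R_i=3B^2(1-\Lambda^{-4}/4)^i$ and $\zeta_i=1/\lceil4\Lambda^2/R_i\rceil$. Start from any $u_0\in K$. In round $i$, compute $\hat G$ at $u_i$ with resolution $\zeta_i$ from fresh examples. Let $u_{i+1}$ be the Euclidean projection of $u_i-\Lambda^{-3}\hat G$ onto $K$.

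Projection does not increase the distance to $u^*$, so
$$\mathbb E\|u_{i+1}-u^*\|\le(1-\Lambda^{-4}/2)\,\mathbb E\|u_i-u^*\|+\Lambda^{-4}R_i/4.$$
The diameter of $K$ is at most $R_0$. By induction, $\mathbb E\|u_i-u^*\|\le R_i$.

Stop at the first $i$ with $R_i\le\varepsilon/(20B^2)$. With probability at least $9/10$, we then have $\|u_i-u^*\|\le\varepsilon/(2B^2)$. For Known or Unknown Noise, output $u_i$. For Gaussian Noise, output $\hat w=\theta_i/\tau_i$ and $\hat\sigma^2=1/\tau_i$. Each has error at most $2B^2\|u_i-u^*\|$.

The $R_i$ decrease geometrically, so the expected number of examples is $O(\sum_in(\zeta_i))\lesssim n(\varepsilon)$. Aborting at ten times this expectation adds at most $1/10$ to the failure probability. The estimators of Section 4.2 sort the labels and spend $O(d)$ operations per example, which gives the running time. ∎

### 4.2 Verification That Collisions Supply the Weights

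Split each cell into $k$ *pieces* of length $b=\zeta/k$. Let $N=\lceil\zeta^{-2}+\sqrt k\,\zeta^{-3/2}\rceil$, so that
$$1/N\le\zeta^2,\qquad1/(N^2b)\le\zeta^2.\tag{8}$$
Draw two independent samples of labels, each of size $\mathrm{Poisson}(N)$. We call them *anchors* and *probes*.

The *score* of a probe is the number of anchors in its piece, divided by $Nb$. Let $U_j$ be the average score of the probes in $I_j$, or $0$ if there are none. Define
$$\hat g_j=\min(U_j,\,2M),\qquad\hat p_j=\min\left(\frac{\#\{\text{anchors in }I_j\}}{N\zeta},\,2M\right).$$
We regard $\hat g$ and $\hat p$ as step functions that vanish outside $Y$. The next lemma bounds their error against vectors of any dimension.

**Lemma 4.7.** Let $F_j$ be fixed vectors in a Euclidean space.

1. If $\|F_j\|\le s_j$ for all $j$, then $\mathbb E\|\sum_j(\hat g_j-g_j)F_j\|\lesssim\zeta$.
2. If $\|F_j\|\le\zeta$ for all $j$, then $\mathbb E\|\sum_j(\hat p_j-p_j)F_j\|\lesssim\zeta$.

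*Proof.* The sample sizes are Poisson, so different cells are independent. The expectation in part 1 is therefore at most
$$\sum_js_j\,|\mathbb E\hat g_j-g_j|+\Big(\sum_js_j^2\,\mathrm{Var}\,\hat g_j\Big)^{1/2}.\tag{9}$$
Let $k_j$ count the endpoints of $S$ in $I_j$. We will show, for each cell with $s_j>0$, that
$$s_j\,|\mathbb E\hat g_j-g_j|\lesssim\zeta^2+k_jb,\qquad s_j\,\mathrm{Var}\,\hat g_j\lesssim\zeta^2.\tag{10}$$
There are $2T/\zeta$ cells, $\sum_jk_j\le2k$ and $\sum_js_j\le2T$. So (10) implies part 1.

Fix such a cell, and let $\Gamma=\sup_{I_j}g\le M$. Write $P(J)$ for the probability that a label lies in the piece $J$. A probe in $J$ has expected score $P(J)/b\le\Gamma$.

Suppose first that $\Gamma\le2B^3\zeta$. Then $\mathbb E\hat g_j$ and $g_j$ lie in $[0,\Gamma]$, and $\mathrm{Var}\,\hat g_j\le2M\Gamma$. Since $s_j\le\zeta$, (10) follows.

Otherwise, (5) gives $g\ge\Gamma/2$ throughout the cell, and so
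$$\Gamma/\pi_j\le2/s_j.\tag{11}$$
The expected score of a random probe in the cell is
$$\tilde g=\sum_{J\subseteq I_j}\frac{P(J)}{\pi_j}\cdot\frac{P(J)}b\le\Gamma.$$
If $P(J)>0$ and $J$ contains no endpoint of $S$, then $J\subseteq S$. In that case $P(J)/b$ is an average of $g$ and is within $B^3\zeta$ of $g_j$. The pieces containing an endpoint have total weight at most $k_j\Gamma b/\pi_j$ in the sum. By (11),
$$s_j\,|\tilde g-g_j|\le B^3\zeta^2+2Mk_jb.\tag{12}$$

Let $m\sim\mathrm{Poisson}(N\pi_j)$ be the number of probes in the cell, and let $m_J$ be the number in $J$. Suppose $m\ge1$. Given the probes, $U_j$ has mean $\sum_J(m_J/m)P(J)/b$ and variance at most $\frac\Gamma{Nb}\sum_J(m_J/m)^2$.

Given only $m$, this mean is an average of $m$ independent values in $[0,\Gamma]$ with expectation $\tilde g$. Also,
$$\mathbb E\Big[\sum_J(m_J/m)^2\ \Big|\ m\Big]\le\frac1m+\sum_J\frac{P(J)^2}{\pi_j^2}\le\frac1m+\frac{\Gamma b}{\pi_j}.$$
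Using $1/m\le2/(m+1)$, we obtain
$$\mathbb E[(U_j-\tilde g)^2\mid m]\le\frac2{m+1}\Big(\Gamma^2+\frac\Gamma{Nb}\Big)+\frac{\Gamma^2}{N\pi_j}.$$
This bound also holds for $m=0$. Since $\mathbb E[1/(m+1)]\le1/(N\pi_j)$, inequalities (8) and (11) give
$$\mathbb E(U_j-\tilde g)^2\le\frac\Gamma{\pi_j}\Big(\frac{3\Gamma}N+\frac2{N^2b}\Big)\lesssim\frac{\zeta^2}{s_j}.\tag{13}$$

Clipping at $2M$ can only move $U_j$ closer to $\tilde g$, so the variance bound in (10) follows. For the bias, we have
$$|\mathbb EU_j-\tilde g|=\tilde g\,e^{-N\pi_j}\le\frac\Gamma{N\pi_j}\le\frac{2\zeta^2}{s_j},\qquad0\le U_j-\hat g_j\le\frac{(U_j-\tilde g)^2}M.$$
Together with (12) and (13), these prove (10).

For part 2, the unclipped estimate has mean $p_j\le M$ and variance $p_j/(N\zeta)\le M\zeta$. By the same clipping argument, $\hat p_j$ has bias at most $\zeta$ and variance at most $M\zeta$. Now apply the analogue of (9), with $\zeta$ in place of $s_j$. ∎

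*Proof of Lemma 4.6.* For Label Balance, compute $\hat g$. Let $\hat G$ be the average of $\hat g(y)\psi_u$ over $\lceil d/\zeta^2\rceil$ fresh pairs of examples.

Given $\hat g$, each term has expected squared norm $\lesssim d$. So the expected distance from $\hat G$ to its conditional mean is $\lesssim\zeta$. That mean is $\sum_j\hat g_jF_j$, where $F_j=\mathbb E[\psi_u\mathbf 1\{y\in I_j\}]$.

Since $P\le M\mathbf 1_S(y)D(dx)\,dy$, we have $|v\cdot F_j|\le Ms_j(\sqrt B+T)$ for every unit $v$. Hence $\|F_j\|\lesssim s_j$. By Lemma 4.7, replacing $\hat g$ by $\bar g$ costs $\lesssim\zeta$ in expectation. Replacing $\bar g$ by $g$ also costs $\lesssim\zeta$, because $|\bar g-g|\le B^3\zeta$ almost everywhere on $S\cap Y$ and $\mathbb E|v\cdot\psi_u|\lesssim1$.

For Residual Balance, compute $\hat g,\hat g',\hat p,\hat p'$ from four independent runs of the construction above. Draw $\lceil d/\zeta^2\rceil$ fresh pairs, and replace each label in $Y$ by a uniform point of its cell. Using the modified labels, let $\hat G$ be the average of
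$$-(x-x')\,\mathrm{sgn}(r-r')\,\hat g(y)\,\hat g'(y')\,\hat p(\tilde y)\,\hat p'(\tilde y').$$
As before, its expected distance from its mean given the four step functions is $\lesssim\zeta$.

On $\mathbb R^d\times I_j$, a modified example has density
$$\frac1\zeta\int_{S\cap I_j}\alpha^{-1}f(z-w^*\cdot x)\,dz\ \le\ \frac{Ms_j}\zeta\ \le\ M\tag{14}$$
with respect to $D(dx)\,dy$. The conditional mean of $\hat G$ is linear in each step function. Replace them one at a time by $\bar g,\bar g,\bar p,\bar p$. At each step, condition on the other three, which are bounded by $2M$.

By (14), the coefficient of $\hat g_j$ or $\hat g'_j$ has norm $\lesssim s_j$. The coefficient of $\hat p_j$ or $\hat p'_j$ has norm $\lesssim\zeta$. This is because, given $x$ and $x'$, the condition $\tilde y\in I_j$ or $\tilde y'\in I_j$ confines one label to an interval of length $\zeta$. By Lemma 4.7, each replacement costs $\lesssim\zeta$ in expectation.

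Finally, $g_j$ times the density (14) equals $\alpha^{-1}p_j$ times the average of $f(z-w^*\cdot x)$ over $z\in S\cap I_j$. This is within $MB^3\zeta$ of the density of $Q$, and both vanish if $s_j=0$. Replacing the two weighted laws by $Q$ therefore costs $\lesssim\zeta$ and yields $G(w)$. ∎

## 5 Lower Bound Results

We now prove Theorem 4.2. It suffices to take $B=10$ and to prove each term separately.

**The dimension term.** This part is standard. Let $S=\mathbb R$, $x\sim N(0,I_d)$ and $\xi\sim N(0,1)$, which all three models allow. The ball of radius $12\varepsilon$ contains at least $6^d$ points at pairwise distance greater than $2\varepsilon$. For each such regressor, the divergence of one example from the case $w^*=0$ is at most $72\varepsilon^2$.

Fano's inequality gives $2/3\le(72n\varepsilon^2+\ln2)/(d\ln6)$, so $n\ge d/(144\varepsilon^2)$. If $k<1/\varepsilon$, this term dominates and we are done. Assume from now on that $k\ge1/\varepsilon$, and put $t=3\varepsilon\le1/400$.

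**Two models with the same label-conditional distributions.** We choose a *null* model. The *alternative* is obtained by multiplying its untruncated joint law by $e^{t\omega(y)}$ and normalizing.

- For Known and Gaussian Noise, the null has $x_1=1$, the other coordinates standard Gaussian, $w^*=0$ and $\xi\sim N(0,1)$. Take $\omega(y)=y$. The alternative has the same features and noise, with $w^*=te_1$. In both, $x$ is independent of $y$, and (3) holds.
- For Unknown Noise, the null has $x\sim N(0,I_d)$, $w^*=e_1$ and $\xi\sim N(0,1)$. Take $\omega(y)=y^2$. Completing the square shows that the alternative has $w^*=e_1/(1-2t)$ and $\xi\sim N(0,1/(1-2t))$. Its features are independent centered Gaussians, with the variance of $x_1$ changed to $(1-2t)/(1-4t)$. Both satisfy (4).

In each case the two regressors are at least $3\varepsilon$ apart, and the law of $x$ given $y$ is the same in both models. All the untruncated label densities are at least $1/5$ on $[0,1]$.

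**The survival sets.** Under the null, let $S=[0,1]$. The observed label density $p_0$ then lies between $0.6$ and $2$.

Under the alternative, split $[0,1]$ into $L=\lfloor k/(100t)\rfloor$ equal segments. Note that $L\ge k/(200t)\ge3/(200t^2)$. Independently keep the segment with left endpoint $z$ with probability $e^{-t\omega(z)}\ge1-t$. Let $S$ be the union of the kept segments.

By Markov's inequality, with probability at least $0.99$ fewer than $k$ segments are deleted. In that case $S$ is a union of at most $k$ intervals, of total length at least $1-k/L\ge1/2$. Then $\alpha\ge1/10$, and the instance is valid.

**The labels are nearly indistinguishable.** Put $\nu=\sqrt L/(100t)$ and $\phi(y)=\mathbf 1_S(y)e^{t\omega(y)}$. Compare the Poisson process of intensity $\nu p_0$ with the mixture, over $S$, of the processes of intensity $\nu p_0\phi$. Under both laws, different segments are independent.

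Consider one segment, and let $\lambda$ be its total intensity under the null. Then $\lambda\le2\nu/L\le1$. Given $\phi$, the likelihood ratio of the points $y_i$ in this segment is
$$\exp\Big(-\int(\phi-1)\,\nu p_0\Big)\prod_i\phi(y_i),$$
where integrals are over the segment. By the Poisson product formula, the second moment of the mixture's likelihood ratio is $\mathbb Ee^W$, where
$$W=\int(\phi-1)(\phi'-1)\,\nu p_0$$
and $\phi'$ is an independent copy of $\phi$.

Since $|\phi-1|\le1$, we have $|W|\le1$, and so $e^W\le1+W+W^2$. Pointwise, $|\mathbb E\phi-1|\le3t/L$ and $\mathbb E(\phi-1)^2\le2t$. Hence $\mathbb EW\le9t^2\lambda/L^2$. By Cauchy–Schwarz and independence, $\mathbb EW^2\le4t^2\lambda^2$.

Multiplying over the segments, the $\chi^2$ divergence of the two processes satisfies
$$1+\chi^2\le\exp\left(\frac{9t^2\nu}{L^2}+\frac{8t^2\nu^2}L\right)\le e^{0.001}.$$
Their total variation distance is therefore at most $\frac12\sqrt{\chi^2}<0.02$.

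**A learner would distinguish them.** Suppose a learner achieves $\varepsilon$-Recovery from $n$ examples, where $1\le n\le\nu/400$. Given one of the two processes, take $n$ of its points in random order. Attach features using the common law of $x$ given $y$, and run the learner. Report "alternative" if there were at least $n$ points and the output is within $\varepsilon$ of the alternative regressor.

Given $S$ and the number of points, the learner receives i.i.d. truncated examples, by (1). Under the null, the test therefore reports "alternative" with probability at most $1/3$.

Under the alternative with a valid $S$, the total intensity is at least $0.3\nu\ge120n$. By Chebyshev's inequality, there are fewer than $n$ points with probability at most $0.01$. So the test reports "alternative" with probability at least $2/3-0.02$.

This contradicts the bound on total variation distance. Hence $n>\nu/400=\Omega(\sqrt k/\varepsilon^{3/2})$. ∎

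## 6 Conclusion

For fixed regularity parameters, linear regression under truncation to $k$ unknown intervals takes $\Theta(d/\varepsilon^2+\sqrt k/\varepsilon^{3/2})$ examples. A nearly linear-time algorithm attains this rate. With features of bounded marginal density, it does so even when the noise density is unknown.

Both bounds rest on the fact that filtering by label preserves the law of the features given the label. In the upper bound, this reduces the effect of truncation to one function of one variable. In the lower bound, it makes the features useless for telling two models apart.

Our results have limitations. We do not determine the best dependence on $B$, and we require strongly log-concave noise. The collision estimator also requires each label to be either always kept or always discarded. Some such restriction is unavoidable, since with arbitrary survival probabilities the two models of Section 5 can be made to produce identical data.

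## References

[1] T. Batu and C. Canonne. Generalized uniformity testing. FOCS, 2017.

[2] P. K. Bhattacharya, H. Chernoff and S. S. Yang. Nonparametric estimation of the slope of a truncated regression. *Annals of Statistics*, 1983.

[3] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.

[4] A. Blum and K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? arXiv:1912.01094, 2019.

[5] C. Ceylan and M. Gutmann. Conditional noise-contrastive estimation of unnormalised models. ICML, 2018.

[6] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. FOCS, 2018.

[7] C. Daskalakis, T. Gouleakis, C. Tzamos and M. Zampetakis. Computationally and statistically efficient truncated regression. COLT, 2019.

[8] C. Daskalakis, P. Stefanou, R. Yao and M. Zampetakis. Efficient truncated linear regression with unknown noise variance. NeurIPS, 2021.

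[9] O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. ECCC, 2000.

[10] J. Hausman and D. Wise. Social experimentation, truncated distributions, and efficient estimation. *Econometrica*, 1977.

[11] B. Honoré and J. Powell. Pairwise difference estimators of censored and truncated regression models. *Journal of Econometrics*, 1994.

[12] V. Kontonis, C. Tzamos and M. Zampetakis. Efficient truncated statistics with unknown truncation. FOCS, 2019.

[13] A. Kouridakis, A. Mehrotra, A. Kalavasis and C. Caramanis. Linear regression with unknown truncation beyond Gaussian features. arXiv:2602.12534, 2026.

[14] J. H. Lee, A. Mehrotra and M. Zampetakis. Efficient statistics with unknown truncation, polynomial time algorithms, beyond Gaussians. FOCS, 2024.

[15] K.-Y. Liang and J. Qin. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society B*, 2000.

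[16] H. Liu, D. N. Sridharan, D. Steurer and M. Wiedmer. Fast algorithms for learning a Gaussian under halfspace truncation with optimal sample complexity. arXiv:2606.27298, 2026.

[17] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[18] R. Prentice and R. Pyke. Logistic disease incidence models and case-control studies. *Biometrika*, 1979.

[19] A general approach to polynomial-time truncated learning via low-degree moments. arXiv:2612.08812, 2026.
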